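# CAN BAYES RULES BE MADE CONSISTENT IN INFORMATION?

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\ldots$ be independent observations from a distribution $P_0$ having density $p_0$ with respect to a measure $\lambda$. A prior $\nu$ on densities determines the mixtures $m(x^n)=\int\prod_{k\le n}p(x_k)\,\nu(dp)$ and the Bayes rule, or posterior mean,

$$\hat p_n(x)=\frac{m(X^n,x)}{m(X^n)}.$$

Barron [1] asked whether the informational divergence $D(P_0\|\hat P_n)$ must tend to zero, in expectation or almost surely, when

$$\nu\{P: D(P_0\|P)<\varepsilon\}>0\quad\text{for all }\varepsilon>0. \tag{1}$$

He proved convergence in expectation for the average of $\hat p_1,\ldots,\hat p_n$, which is no longer the Bayes rule.

Condition (1) depends on the prior only through its null sets, so it survives any reweighting of the prior by a positive function. We ask whether this freedom suffices to make the Bayes rule itself consistent. On a countable sample space it does, in both senses. On a general sample space it does for all true densities in any $\sigma$-compact subset of $L^1$ named in advance. Without such a restriction, almost sure consistency can fail for every prior on the model.

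Throughout, $\lambda$ is $\sigma$-finite, $L^1(\lambda)$ is separable with norm $\|\cdot\|$, priors are Borel measures, and $p(x)$ is taken jointly measurable in $(p,x)$. Capital letters denote the distributions of the corresponding densities. The loss is counted as infinite when the posterior is undefined.

## 1. The Problem.

Given a prior $\mu$, decide whether there is a prior $\nu$ with the same null sets whose Bayes rule satisfies

$$\lim_{N\to\infty}E\,\sup_{n\ge N}D(P_0\|\hat P_n)=0 \tag{2}$$

at every $P_0$ for which (1) holds. The prior $\nu$ may depend neither on $P_0$ nor on $n$. Property (2) contains both convergence in expectation and almost sure convergence.

**Remark:** For $L^1$ loss the corresponding problem is easy. Giving rapidly decreasing weights to the layers of an increasing sequence of compact sets produces a prior that meets Walker's summability condition [2]. This does not control the divergence, because $\hat p_n$ may be extremely small on a set of small probability. The usual passage from $L^1$ or Hellinger distance to divergence requires moment bounds on density ratios [3], and no such bounds are assumed here.

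## 2. When Reweighting Succeeds.

Let $\mathcal S$ be the support of $\mu$ in the $L^1$ topology.

**Theorem 1:** *Let $\mu$ be a prior, $g$ a density, $\mathcal K$ a countable union of $L^1$-compact sets of densities, and $0<\gamma<1$. There is a prior $\nu$, with $(1-\gamma)\mu\le\nu\ll\mu$, whose Bayes rule satisfies (2) for every $p_0\in\mathcal K\cap\mathcal S$ with $D(P_0\|G)<\infty$.*

Thus an arbitrarily small change of the prior is enough, and the theorem also covers distributions at which (1) fails. Doob's martingale method gives convergence outside an unspecified null set of the prior (see [1], Lemma 4). Here the good set is chosen beforehand.

**Corollary 1:** *Let $\mu$ be any prior.*

*(a) If the sample space is countable, some prior equivalent to $\mu$ satisfies (2) at every $P_0$ for which (1) holds.*

*(b) Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, and fix a positive function $\varphi$ with $\varphi(h)\to0$ as $h\to0$. Some prior equivalent to $\mu$ satisfies (2) at every $P_0$ for which (1) holds and $\|p_0(\cdot+h)-p_0\|=O(\varphi(h))$.*

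The next result says that, for these classes of models, nothing is lost by insisting on a Bayes rule with a prior on the model.

**Corollary 2:** *Let $\mathcal P$ be a nonempty set of densities. Suppose that the sample space is countable, or that $\mathcal P$ lies in a $\sigma$-compact subset of $L^1$. The following are equivalent.*

*(a) Some sequence of density estimators has divergence loss tending to zero in probability under each member of $\mathcal P$.*

*(b) There is a density $g$ with $D(P\|G)<\infty$ for all $p\in\mathcal P$.*

*(c) Some prior on countably many members of $\mathcal P$ satisfies (2) at each member of $\mathcal P$.*

Condition (b) is the one under which Barron, Györfi and van der Meulen [4] construct consistent histogram estimators. The closest results we know for Bayes rules concern cumulative loss or a single sample size. For processes on a finite alphabet, Ryabko [5] finds a discrete prior on any given model whose cumulative loss is within $O(\log n)$ of that of any given predictor. For finite sample spaces and a fixed sample size, Komaki [6] shows that limits of Bayes rules form an essentially complete class. Grünwald and Kotłowski [7] posed the passage from cumulative to individual risk as an open problem. Theorem 1 controls all large sample sizes with one prior.

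The proof turns bounds that hold on average under every prior into bounds that hold at every density for one prior. Call a nonempty compact set $K$ of densities *thick* if $\mu$ gives positive mass to each nonempty relatively open subset of $K$.

**Lemma 1:** *For $a$ in a countable set, let $K_a$ be thick, and let $w_a,\varepsilon_a>0$ with $\sum_a w_a=\gamma<1$. Let $\mathcal M$ be the set of priors*

$$\nu=(1-\gamma)\mu+\sum_a w_a\nu_a,$$

*where $\nu_a\ll\mu$ is a probability measure on $K_a$. Let $\psi_a:\mathcal M\times\mathcal S\to[0,\infty)$ be continuous in $\nu$ for total variation, and Lipschitz in $p$ uniformly in $\nu$. Suppose*

$$\int\psi_a(\nu,p)\,\nu(dp)\le\varepsilon_a\quad\text{for all }a\text{ and all }\nu\in\mathcal M.$$

*Then there is a $\nu\in\mathcal M$ such that $\psi_a(\nu,p)\le2\varepsilon_a/w_a$ for all $a$ and all $p\in K_a$.*

The use of a fixed point for this purpose goes back to Levin's neutral measure in the theory of randomness [8]. Sandroni [9] uses a related minimax argument for tests of forecasts.

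## 3. When Reweighting Fails.

The compactness assumption cannot be removed from Theorem 1 or Corollary 2. This is so even under (1), and even when all densities are bounded by 2.

**Theorem 2:** *There are a family $\mathcal P$ of uniform distributions on subsets of $[0,1]$ of measure at least $1/2$, and a discrete prior $\mu$ on $\mathcal P$ satisfying (1) at every member of $\mathcal P$, with the following properties.*

*(a) For every prior $\nu$ on $\mathcal P$ with $\mu\ll\nu$, there is a $P_0\in\mathcal P$ such that*

$$\limsup_{n\to\infty}D(P_0\|\hat P_n)=\infty,\quad P_0\text{ almost surely.}$$

*(b) For every other prior on $\mathcal P$, there is a $P_0\in\mathcal P$ such that $\liminf_n D(P_0\|\hat P_n)>0$, $P_0$ almost surely.*

So no prior on this model has an almost surely consistent Bayes rule, although Barron's average is consistent in expectation throughout it. Taking $\nu=\mu$ also shows that the reweighting in Theorem 1 can be necessary when $\mathcal K$ is a single point. We do not know whether compactness can be dropped if only convergence in expectation is required.

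The example presents the prior with the same dilemma infinitely often. Finitely many members fit the data very well, but each omits a rare symbol. The last of them to survive causes a large loss, unless another part of the prior keeps pace with it. The only part that can do so is a mixture of many members, each of which omits a set of fixed probability. As these are eliminated, chance survivors take over the posterior and again cause a large loss. Mixtures of irregular densities that imitate a uniform density appear in Barron, Schervish and Wasserman [10], and posterior oscillation among equally wrong models appears in Berk [11].

To state the last step precisely, fix $\eta\in(0,1)$. A *pool* is a process

$$V_n=\sum_{i\ge1}V_n^i,\qquad V^i_n=\int\prod_{k=1}^n f(Y^i_k)\,\kappa_i(df),\qquad V_0<\infty .$$

Here the $Y^i_k$ are independent, with laws not depending on $k$. The measure $\kappa_i$ is carried by functions with $0\le f\le2$ and $Ef(Y^i_1)=1$, all of which vanish on a set $B_i$ with $\Pr(Y^i_1\in B_i)=\eta$. Let $\mathcal F_n$ be generated by the $Y_k^i$ with $k\le n$.

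**Lemma 2:** *Given $\eta$ and $t,\delta>0$, there is a number $B$ such that, for every pool with $V_0\ge B$, with probability at least $1-\delta$ there is an $n\ge0$ at which*

$$L_n=E\Big[\log\frac{V_n}{V_{n+1}+1}\,\Big|\,\mathcal F_n\Big]\ge t.$$

**Proof of Lemma 1.** Let $c_a$ be a Lipschitz constant for $\psi_a$. Choose $\delta_a>0$ with $2c_a\delta_a\le\varepsilon_a/w_a$, and a finite $\delta_a$-net $F_a\subset K_a$. For $q\in F_a$, let $\mu_{a,q}$ be $\mu$ conditioned on the part of $K_a$ within distance $\delta_a$ of $q$. This is defined because $K_a$ is thick.

Let $\Pi$ be the product over $a$ of the simplices of probability vectors on $F_a$. It is compact and convex. For $\pi\in\Pi$ put

$$\nu^\pi_a=\sum_{q\in F_a}\pi_a(q)\mu_{a,q},\qquad \nu^\pi=(1-\gamma)\mu+\sum_aw_a\nu_a^\pi .$$

Since the $w_a$ are summable, $\pi\mapsto\nu^\pi$ is continuous in total variation. Assign to $\pi$ the set of $\pi'\in\Pi$ such that each $\pi'_a$ is carried by the maximizers of $\psi_a(\nu^\pi,\cdot)$ on $F_a$. This correspondence has nonempty convex values and a closed graph. By the Kakutani–Glicksberg theorem [12] it has a fixed point $\pi$. For $\nu=\nu^\pi$,

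$$\frac{\varepsilon_a}{w_a}\ge\int\psi_a(\nu,p)\,\nu^\pi_a(dp)\ge\max_{F_a}\psi_a(\nu,\cdot)-c_a\delta_a\ge\sup_{K_a}\psi_a(\nu,\cdot)-2c_a\delta_a .$$

This proves the lemma.

**Proof of Theorem 1.** We may assume $g>0$, since averaging $g$ with a positive density increases divergences by at most $\log2$.

Every nonempty compact $C\subset\mathcal S$ lies in a thick set. Indeed, for each $k$ take a finite $1/k$-net in $C$, and within distance $1/k$ of each net point take a compact set of positive $\mu$ measure. The union of $C$ and all these sets is compact. The support of the restriction of $\mu$ to this union is thick and contains $C$. Finite unions of thick sets are thick, and $\mu$ is tight. Hence there are thick sets $K_1\subset K_2\subset\cdots$ which cover $\mathcal K\cap\mathcal S$ and have $\mu(K_l)\to1$.

We apply Lemma 1 with

$$a=(l,r),\quad l\ge1,\ r\ge0,\qquad K_a=K_l,\qquad w_a=\gamma2^{-l-r-1}.$$

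Write $\Pr_\nu$ and $E_\nu$ for the model in which $p$ is drawn from $\nu$ and then $X,X_1,X_2,\ldots$ are drawn independently from $p$. Within this proof set $\hat p_n=g$ when $m(X^n)=0$. We need two bounds in this model.

The first is a maximal inequality of the kind used by Chung [13]. For $y>0$,

$$\Pr\nolimits_\nu\{g(X)>y\,\hat p_n(X)\text{ for some }n\}\le1/y. \tag{3}$$

Let $A_n$ be the set of $(x^n,x)$ for which the inequality in braces first holds at time $n$. Its probability is

$$\int_{A_n}m(x^n)\hat p_n(x)\le\frac1y\int_{A_n}m(x^n)g(x).$$

The integrals on the right are the probabilities of disjoint events when $X$ is instead drawn from $g$, independently of the sample. They sum to at most one, which gives (3).

For the second bound, let $q$ be any density estimator based on $X^N$. For $n\ge N$, convexity gives $\|\hat p_n-q\|\le E_\nu[\,\|p-q\|\mid X^n]$. By Doob's $L^2$ inequality and the triangle inequality,

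$$E_\nu\sup_{n\ge N}\|\hat p_n-p\|\le3\big(E_\nu\|q-p\|^2\big)^{1/2}.$$

Take for $q$ the minimum distance estimate over a finite $\varepsilon$-net of $K_k$. For $p\in K_k$ it satisfies $\|q-p\|\le3\varepsilon+4\xi_N$, where $\xi_N$ is the largest error of the empirical measure over a fixed finite collection of sets ([14], Chapter 6). Thus $E_P\xi_N^2\to0$ uniformly in $P$. Moreover, every $\nu\in\mathcal M$ has $\nu(K_k^c)\le\mu(K_k^c)+2^{-k}$. Choosing $k$ large, $\varepsilon$ small and then $N$ large, we obtain $N_1<N_2<\cdots$ such that

$$E_\nu\sup_{n\ge N_l}\|\hat p_n-p\|\le4^{-l}\quad\text{for all }\nu\in\mathcal M. \tag{4}$$

Now put

$$\Delta_l=\max_{N_l\le n\le N_{l+1}}\|\hat p_n-p\|,\qquad \Gamma_l=\max_{n\le N_{l+1}}\frac{g(X)}{\hat p_n(X)},$$

and define

$$\psi_{l,0}(\nu,p)=E_P\Delta_l,\qquad \psi_{l,r}(\nu,p)=E_P\min\{1,(4^{-r}\Gamma_l-1)^+\}\quad(r\ge1).$$

By (3) and (4), the integral condition of Lemma 1 holds with $\varepsilon_{l,0}=4^{-l}$ and with $\varepsilon_{l,r}=4^{-r}$ for $r\ge1$. Each integrand is bounded by 2, involves at most $N_{l+1}+1$ observations, and is 1-Lipschitz in $p$. Since the $k$-fold product densities satisfy $\|p^k-q^k\|\le k\|p-q\|$, the Lipschitz condition holds.

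To check continuity, first note that $P^n\{m(x^n)=0\}$ is continuous in $p$ and has $\nu$-integral zero. It therefore vanishes on $\mathcal S$, which is the support of $\nu$. Suppose $\nu^{(k)}\to\nu$ in total variation, with mixtures $m_k$. Along any subsequence with summable distances to $\nu$, for almost every $x^n$,

$$m_k(x^n)\to m(x^n),\qquad \int|m_k(x^n,x)-m(x^n,x)|\,\lambda(dx)\to0 .$$

The limiting mixtures are positive $P$ almost surely for $p\in\mathcal S$. So $\Delta_l$ and $\Gamma_l$ converge almost surely along the subsequence, and bounded convergence gives continuity.

Let $\nu$ be the prior supplied by Lemma 1, and let $p_0$ be as in the theorem. For all large $l$ we have $p_0\in K_l$. Under $P_0$, with $C=4/\gamma$,

$$E\Delta_l\le C2^{-l},\qquad \Pr\{\Gamma_l\ge2\cdot4^r\}\le C2^{l-r}\quad(r\ge1).$$

Put $t_l=\log(2\cdot4^{2l})$ and $Z_l=E[(\log\Gamma_l-t_l)^+\mid X_1,X_2,\ldots]$. Then

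$$EZ_l\le(\log4)\sum_{r\ge2l}C2^{l-r}\le3C2^{-l}.$$

Also let

$$\omega(\varepsilon)=\sup\Big\{\int_Ap_0\log^+(p_0/g):P_0(A)\le\varepsilon\Big\}.$$

Because $D(P_0\|G)<\infty$, this function is bounded and tends to zero with $\varepsilon$.

Fix $N_l\le n\le N_{l+1}$ and let $A=\{p_0>2\hat p_n\}$. Then $P_0(A)\le2\int(p_0-\hat p_n)^+\le\Delta_l$. Off $A$ we have $p_0\log(p_0/\hat p_n)\le2(p_0-\hat p_n)^+$. On $A$ we use

$$\log\frac{p_0}{\hat p_n}\le\log^+\frac{p_0}{g}+t_l+\Big(\log\frac g{\hat p_n}-t_l\Big)^+ .$$

Together these give $D(P_0\|\hat P_n)\le(1+t_l)\Delta_l+\omega(\Delta_l)+Z_l$. Hence

$$E\sup_{n\ge N_k}D(P_0\|\hat P_n)\le C\sum_{l\ge k}(4+t_l)2^{-l}+E\,\omega\Big(\sum_{l\ge k}\Delta_l\Big)$$

for all large $k$. Both terms tend to zero, which proves (2).

**Proof of Corollary 1 and Corollary 2.** Suppose $g$ is a mixture in which components at divergence at most 1 from $P$ have total weight $w>0$. Convexity gives

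$$D(P\|G)\le1+\log(1/w). \tag{5}$$

For Corollary 1 take $g=\int p\,\mu(dp)$. Condition (1) gives $D(P_0\|G)<\infty$ by (5), and $p_0\in\mathcal S$ by Pinsker's inequality. The bound

$$P(A)\log\frac1{G(A)}\le D(P\|G)+\log2$$

shows that each set $\{p:D(P\|G)\le k\}$ is uniformly tight. On a countable space it therefore has compact closure in $L^1$. On $\mathbb R^d$, add the requirement that $\|p(\cdot+h)-p\|\le k\varphi(h)$ for $|h|\le1/k$. The resulting set has compact closure by the Kolmogorov–Riesz theorem. In either case apply Theorem 1 to the union over $k$ of these closures.

In Corollary 2, clearly (c) implies (a). Assume (a), with estimators $q_n$. Let $\lambda_0$ be a probability measure equivalent to $\lambda$, and put

$$g=\sum_{n\ge1}2^{-n}\int q_n(\cdot\,;x^n)\,\lambda_0^n(dx^n).$$

For each $p\in\mathcal P$ and some $n$, the set $\{x^n:D(P\|Q_n)\le1\}$ has positive $P^n$ measure, and hence positive $\lambda_0^n$ measure. So (5) gives (b).

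Assume (b). On a countable space the preceding argument places $\mathcal P$ in a $\sigma$-compact set, and otherwise this is assumed. Apply Theorem 1 to a prior with positive mass on each point of a countable dense subset of $\mathcal P$. This gives (c).

**Proof of Lemma 2.** The $V^i$ are independent nonnegative martingales, and none can more than double in one step. Each is eventually zero. By Fatou's lemma $E\lim_nV_n\le\sum_{i>I}V_0^i$ for every $I$, so $V_n\to0$ almost surely. Conditionally on the past at a finite stopping time, the future of a pool is again a pool.

Put $\Lambda=5\exp\{(t+\log3)/\eta\}$. Let $0<\varepsilon<1/16$ and suppose $V_0\ge1/\varepsilon$. Run a *trial* until the first time $\sigma$ at which $L_n\ge t$ or $V_n\notin[V_0/8,\,3\Lambda V_0]$. Call it a *success* if $L_\sigma\ge t$, and a *crash* if $V_\sigma<\varepsilon V_0$.

We first bound the probability of success from below. Let $E_i$ be the event that $V^i$ reaches $\Lambda V_0$ and that $V-V^i$ never exceeds $2V_0$. Optional stopping gives probability at least $V^i_0/(2\Lambda V_0)$ for the first requirement. The maximal inequality gives at least $1/2$ for the second, and the two are independent. The $E_i$ are disjoint, so their union has probability at least $1/(4\Lambda)$.

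On $E_i$, let $n$ be the first time that $V^i_n\ge\Lambda V_0$. We always have $V_{n+1}+1\le3V_n$. If $Y^i_{n+1}\in B_i$, then $V_{n+1}+1\le5V_0$. Therefore

$$L_n\ge\eta\log(\Lambda/5)-\log3=t.$$

Up to time $n$ the pool stays below $3\Lambda V_0$. So the trial succeeds unless $V$ falls below $V_0/8$ and afterwards climbs to $\Lambda V_0$, an event of probability at most $1/(8\Lambda)$. Success thus has probability at least $1/(8\Lambda)$.

Next we bound the probability of a crash. On $\{n<\sigma\}$, let $\pi_n=\Pr\{V_{n+1}<\varepsilon V_0\mid\mathcal F_n\}$ and $\Sigma_n=\sum_i(V_n^i)^2$. The variable $\log(3V_n/(V_{n+1}+1))$ is nonnegative, with conditional mean below $t+\log3$. Markov's inequality gives

$$\pi_n\le\zeta=\frac{t+\log3}{\log(1/(6\varepsilon))}.$$

A crash also requires $V_{n+1}\le V_n/2$, so Hoeffding's inequality gives $\pi_n\le\exp\{-V_n^2/(8\Sigma_n)\}$. Taking the geometric mean of the two bounds,

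$$\pi_n\le16\sqrt\zeta\,\Sigma_n/V_n^2\le2^{10}\sqrt\zeta\,\Sigma_n/V_0^2 .$$

The conditional variance of $V_{n+1}$ is at least $\eta\Sigma_n$. Since the stopped martingale is bounded by $6\Lambda V_0$,

$$\eta\,E\sum_{n<\sigma}\Sigma_n\le36\Lambda^2V_0^2.$$

The probability of a crash is therefore at most $2^{16}\Lambda^2\sqrt\zeta/\eta$, which tends to zero with $\varepsilon$.

Choose $k$ with $(1-1/(8\Lambda))^k\le\delta/2$. Choose $\varepsilon$ so that a crash has probability at most $\delta/(2k)$, and put $B=\varepsilon^{-k}$. Run up to $k$ trials, each starting where the previous one ended. Until a crash occurs, each starts from a value of at least $1/\varepsilon$. The probability of no success is at most $\delta$. This proves the lemma.

**Proof of Theorem 2.** A *node* $v$ is a finite sequence of pairs $(s,i)$ of positive integers, and its length is its *depth*. Write $v(s,i)$ for $v$ with one pair appended. For $j\ge0$ put

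$$b_j=2^{-j-4},\qquad R_j=\lceil\exp\{6(j+2)/b_j\}\rceil .$$

A sample point has one coordinate $z_v$ for each node, and these are independent under $\lambda$. At depth $j$, the coordinate takes the three symbols $0,\alpha,\beta$ with probabilities $1-3b_j,\ b_j,\ b_j$. It takes each symbol $[s,r]$, where $s\ge1$ and $1\le r\le R_j$, with probability $b_j2^{-s}/R_j$. This probability space is standard and nonatomic, so it may be identified with $[0,1]$ under Lebesgue measure.

Let $A_\emptyset$ be the whole space, and define

$$A_{v(s,i)}=A_v\cap\{z_v=0\text{ or }z_v=[s,r]\text{ for some }r\}.$$

This set does not depend on $i$. The family $\mathcal P$ consists of the following distributions:

- $Q_v$, which is $\lambda$ conditioned on $A_v\cap\{z_v\ne\alpha\}$;
- $H_{v,r}$, which is $\lambda$ conditioned on $A_v\cap\{z_v\notin\{\alpha,\beta,[1,r],[2,r],\ldots\}\}$;
- $P_\theta$, for each infinite branch $\theta$, which is $\lambda$ conditioned on the intersection of the $A_v$ along $\theta$.

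Each conditioning set has measure at least $1-3\sum_j b_j>1/2$. Say that a member lies *under* $v$ if its node or branch begins with $v$. Let $\mu$ be carried by the $Q_v$ and $H_{v,r}$, with positive mass on each. Since $D(P_\theta\|Q_v)\to0$ as $v$ runs along $\theta$, condition (1) holds throughout $\mathcal P$.

To prove (b), let $v$ have depth $j$. Members not under $v$ leave the law of $z_v$ unchanged. Suppose $\nu(Q_v)=0$ and take $P_0=Q_v$. Once $z_v=\beta$ has been observed, the posterior is carried by members not under $v$. These give probability $b_j$ to the $P_0$-null set $\{z_v=\alpha\}$.

Suppose instead that $\nu(H_{v,r})=0$ and take $P_0=H_{v,r}$. Eventually $z_v$ has shown $[1,r']$ and $[2,r']$ for all $r'\ne r$. Then only $Q_v$ and members not under $v$ remain. These give probability at least $b_j$ to the $P_0$-null set $\{z_v=\beta\}$. In both cases the loss is eventually at least $b_j$, which proves (b).

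For (a), it suffices to prove the following claim.

*Every node $v$ of depth $j$ has a child $v(s,i)$ such that every $P$ under that child satisfies*

$$P\Big\{\sup_{n\ge j}D(P\|\hat P_n)>j\Big\}>1-10b_j. \tag{6}$$

Indeed, applying the claim repeatedly from the root produces a branch $\theta$, and the Borel–Cantelli lemma then gives (a) with $P_0=P_\theta$.

Fix $v$, and write $b=b_j$, $R=R_j$ and $h=\min_r\nu(H_{v,r})>0$. Let $s$ be large, and let $U$ be $\lambda$ conditioned on $A_{v(s,i)}$. We first draw the data from $U$, although it is not a member of $\mathcal P$. Put

$$c=1-3b+b2^{-s},\qquad \rho=\frac c{1-b}<1,\qquad a=\frac{b2^{-s}}{Rc}.$$

Thus $U\{z_v=[s,r]\}=a$, and $a\to0$ as $s\to\infty$. With $W_n=m(X^n)/\prod_{k\le n}u(X_k)$ we have

$$D(U\|\hat P_n)=E_U[\log(W_n/W_{n+1})\mid X^n].$$

Every member $q$ of $\mathcal P$ has $q/u\le2$ where $u>0$. Split $W_n$ into the contributions of four parts of the prior.

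1. Let $V^i_n$ be the contribution of the members under $v(s,i)$, and let $V_n=\sum_iV_n^i$. For such a member, $q/u$ depends only on coordinates whose nodes begin with $v(s,i)$. It has mean one, is at most $1/(1-3b)$, and vanishes when $z_{v(s,i)}=\alpha$. So $V$ is a pool with $\eta=b/2$, independent of the observed values of $z_v$.

2. The member $H_{v,r}$ contributes at least $h(c/(1-2b))^n\ge h\rho^ne^{bn}$ until $z_v=[s,r]$ is observed, and nothing afterwards.

3. Members under $v(s',i)$ with $s'\ne s$ contribute nothing once $z_v$ has shown any symbol $[s,r]$.

4. Let $O_n$ be the contribution of $Q_v$ and of the members not under $v$. Each of these has $E_U(q/u)\le\rho$, so $\rho^{-n}O_n$ is a nonnegative supermartingale starting at most at one.

Let $T+1$ be the first time by which $z_v$ has shown all of $[s,1],\ldots,[s,R]$. For large $s$, the following statements hold together with probability at least $1-8b$:

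$$O_n\le\rho^n/b\ \text{ for all }n,\qquad T\ge\frac{\log R}{2a},\qquad V_{T+1}\ge V_T/2. \tag{7}$$

The first fails with probability at most $b$, by the maximal inequality. For the second, count the symbols still unseen at time $\lceil(\log R)/(2a)\rceil$. The mean of this count tends to $\sqrt R>1/b$ as $s\to\infty$. Its variance is at most its mean, because the indicators are negatively correlated. So for large $s$ the count is zero with probability at most $b$. For the third, note that $T$ is independent of $V$. When $V_n>0$, the ratio $V_{n+1}/V_n$ has conditional mean one and is at most $1/(1-3b)$. It is therefore below $1/2$ with probability at most $6b$.

Assume (7), and suppose first that $V_T\le\rho^Te^{bT/2}$. At time $T$ exactly one symbol $[s,r]$ is unseen. For large $s$, the posterior mass outside $H_{v,r}$ is at most

$$\frac{b^{-1}+e^{bT/2}}{he^{bT}}\le\frac12e^{-bT/3}.$$

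The set $A_v\cap\{z_v=[s,r]\}$ has $U$ probability $a$ and $\hat P_T$ probability at most $ae^{-bT/3}$. Restricting the divergence to this set and its complement gives

$$D(U\|\hat P_T)\ge\frac{abT}3-a\ge\frac{b\log R}6-1\ge j+1.$$

Suppose instead that $V_T>\rho^Te^{bT/2}$, and put $\ell=2\rho^T/b$. Then $V_{T+1}/\ell\ge be^{bT/2}/4$. For large $s$ this exceeds the number $B$ given by Lemma 2 for $\eta=b/2$, $t=j+1$ and $\delta=b$. Apply that lemma to $V/\ell$, conditionally on the data up to the stopping time $T+1$, on the event $\{V_{T+1}\ge B\ell\}$. Outside a further event of probability at most $b$, there is an $n\ge T+1$ with

$$E_U\Big[\log\frac{V_n}{V_{n+1}+\ell}\,\Big|\,X^n\Big]\ge j+1 .$$

By then parts 2 and 3 have vanished. So $W_n\ge V_n$ and, whatever the next observation, $W_{n+1}\le V_{n+1}+2O_n\le V_{n+1}+\ell$. Again $D(U\|\hat P_n)\ge j+1$.

Fix $s$ large enough for these estimates and for $(\log R)/(2a)\ge j$. With probability at least $1-9b$, the loss exceeds $j$ at some $n\ge j$. Hence for some finite $N$,

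$$U^N\Big\{\max_{j\le n\le N}D(U\|\hat P_n)>j\Big\}>1-10b. \tag{8}$$

It remains to replace $U$ by members of $\mathcal P$. If the claim were false, then for every $i$ some $P_i$ under $v(s,i)$ would violate (6). Under $U^N$, the variables $\prod_{k\le N}(p_i/u)(X_k)-1$ are independent across $i$, have mean zero, and are bounded by $2^N$. By Bessel's inequality, $P_i^N(F)\to U^N(F)$ for every measurable $F$. In particular $P_i\to U$ setwise. The divergence is a supremum over finite partitions, so for each fixed sample

$$\liminf_iD(P_i\|\hat P_n)\ge D(U\|\hat P_n).$$

The event in (8) is therefore contained in the increasing union of the events

$$F_k=\Big\{\max_{j\le n\le N}D(P_i\|\hat P_n)>j\ \text{ for all }i\ge k\Big\}.$$

Choose $k$ with $U^N(F_k)>1-10b$. Then $P_i^N(F_k)>1-10b$ for all large $i$, so these $P_i$ satisfy (6). This contradiction proves the claim and the theorem.
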